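# Tight Bounds for Learning Pattern Languages with Short and Long Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Knuutila showed that a pattern of length $n$ can be identified with $n+1$ correction queries. Since a correction is a whole string, one might expect far fewer queries to suffice. We prove that every polynomial time learner needs $n-O(\log^2 n)$ of them, so their algorithm is optimal even in the leading constant. A linear number is necessary already for patterns with two variables, and it remains necessary until the queries become doubly exponentially long. With queries of that length the complexity drops: $\Theta(\sqrt n)$ correction queries are then necessary and sufficient for two-variable patterns.

**Key words:** Correction queries, pattern languages, query complexity, lower bounds.

## 1 Introduction

An adult who completes a child's unfinished sentence gives away much more than one who only says whether a sentence is right. It is natural to ask how much shorter the dialogue can become as a result.

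Angluin's query learning model [2] makes the question precise. Becerra-Bonache, Dediu and Tîrnăucă [4] added to it the *correction query* (CQ), in which the teacher returns the smallest string that completes the queried string to a member of the target language. The classes learnable with CQs were characterized in [16], and the number of queries used by a CQ algorithm for finite automata was studied in [12]. Other kinds of corrections have also been considered [5, 8, 14], as have the related contrastive queries [13].

Pattern languages [1] are a standard test case for such models. They can be learned with superset queries [3], and there are several results on learning them from an initial example and membership queries [10, 11]. The work closest to ours is by Tîrnăucă and Knuutila [15], whose polynomial time algorithm asks one CQ to obtain the smallest string of the language, and at most one more for each position of the pattern.

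To our knowledge, the optimality of this algorithm has not been examined. Simply counting patterns and answers does not help: there are $2^{O(n\log n)}$ patterns of length $n$, and a single correction may have $n$ letters or more. We show that the algorithm is nevertheless optimal, up to a lower order term, among all learners whose queries have subexponential length. For two-variable patterns we also determine what unlimited query length is worth.

Section 2 contains definitions and three basic lemmas. In Section 3 we prove the lower bounds for queries of bounded length. Section 4 gives an algorithm that learns two-variable patterns with $O(\sqrt n)$ CQs, and Section 5 shows that no learner does better. Section 6 summarizes the results and states what remains open.

## 2 Preliminaries

We fix a finite ordered alphabet $\Sigma$ with at least two letters. Its least letter is $0$, and $1$ is another letter. For $a\in\Sigma$, we let $\bar a$ be some letter different from $a$. The empty string is $\lambda$, and $w[i..j]$ is the factor of $w$ from position $i$ to position $j$. A string $z$ occurs in $u$ at *offset* $a$ if $u=u'zu''$ with $|u'|=a$. Logarithms are to base 2.

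A *pattern* $\pi$ is a non-empty string of letters (*constants*) and variables. A *substitution* $\sigma$ replaces each variable by a string in $\Sigma^+$, and $L(\pi)$ is the set of all strings $\sigma(\pi)$. If $\alpha$ has at most one variable, $\alpha(X)$ is the result of replacing that variable by $X$.

### 2.1 Query Learning

For the target $\pi$, the answer $C_\pi(u)$ to the CQ $u$ is the least string $v$ with $uv\in L(\pi)$, where strings are ordered by length and ties are broken lexicographically. If there is no such string, the answer is a special symbol $\theta$.

A learner is deterministic, asks its queries adaptively, and must output a pattern for the target language. For $n\le N\le\infty$, let $Q(n,N)$ be the least worst-case number of CQs, each of length at most $N$, with which all patterns of length $n$ can be learned. We define $Q_k(n,N)$ in the same way for patterns with at most $k$ variables. In our lower bounds the learner knows $n$ and has unlimited computing power.

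The string $w=C_\pi(\lambda)$ is $\pi$ with all variables replaced by $0$. To *probe* position $i$ means to ask the CQ $w[1..i-1]\,\overline{w[i]}$.

**Proposition 1 (Tîrnăucă and Knuutila, [15]).** *The answer to the probe of position $i$ is a string of length $n-i$ if and only if $i$ is the leftmost occurrence of a variable. In this case, the other occurrences of that variable are the positions where the answer differs from $w[i+1..n]$. Hence $Q(n,n)\le n+1$.*

Note also that the answer is $\theta$ exactly when $\pi[1..i]$ contains no variable. So the first variable can be found by binary search, and $Q_1(n,n)=O(\log n)$.

### 2.2 Hiding a Variable

Let $\pi=\pi'x\pi''$, where the variable $x$ does not occur in $\pi'$, and let $\tau$ be obtained from $\pi$ by replacing $x$ by $0$. Then $L(\tau)\subseteq L(\pi)$, and the strings of length $|\pi|$ show that the inclusion is strict.

We say that $u$ *exposes* $\pi$ if $C_\pi(u)\neq C_\tau(u)$. In this case $C_\pi(u)\ne\theta$, and any substitution $\sigma$ with $\sigma(\pi)=uC_\pi(u)$ is called a *witness*.

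**Lemma 1.** *If $u$ exposes $\pi$ with witness $\sigma$, then $\sigma(x)\neq0$ and $\sigma(\pi')$ is a proper prefix of $u$.*

*Proof.* If $\sigma(x)=0$, the least completion of $u$ in $L(\pi)$ lies in $L(\tau)$, so the two answers agree. Thus $\sigma(x)\ne0$. If $u$ were a prefix of $\sigma(\pi')$, changing $\sigma(x)$ to $0$ would give a smaller completion. □

A *guard* of order $r$ is a pattern $g=g_1g_1'\cdots g_rg_r'$ with $g_i\in\{x0,\,0x\}$ and $g_i'\in\{x10,\,01x\}$. There are $4^r$ guards. Each has length $5r$, contains $x$ exactly $2r$ times, and satisfies $g(0)=(00010)^r$.

**Lemma 2.** *For every $X\in\Sigma^+\setminus\{0\}$ and every string $z$, the fraction of guards with $g(X)=z$ is at most $2^{-r}$.*

*Proof.* If $X0=0X$, then $X\in0^+$, and then $X10=01X$ forces $X=0$. So in at least one of the two pairs, the alternatives have different images. In both pairs the two images have the same length. Hence $z$ determines all the $g_i$ or all the $g_i'$. □

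Throughout the paper,
$$\gamma(x)=x\,0\,x\,0\,x\,1\,x\,1\,x .$$
The next lemma says that two instances of $\gamma$ cannot nearly coincide. It is in the spirit of the three squares lemma [6] and of the period-breaking arguments used for matching one-variable patterns [9].

**Lemma 3.** *Let $\gamma(X)$ and $\gamma(X')$ occur in a string $u$ at offsets $a$ and $a'$. If $|X|\le|X'|\le\frac54|X|$ and $|a-a'|\le\frac12|X|$, then $a=a'$ and $X=X'$.*

*Proof.* Put $P=|X|+1$, $P'=|X'|+1$ and $t=a+2P$. Inside the first occurrence, the only two positions at distance $P$ that carry different letters are $t$ and $t+P$. Inside the second, the only such pair at distance $P'$ starts at $a'+2P'$. By the assumptions, the interval $[t-P',\,t+P+P']$ lies inside both occurrences.

If $P=P'$, it follows that $t=a'+2P'$, which gives the claim. If $P<P'$, consider the two sequences of positions
$$t,\ \ t+P',\ \ t+P'+P,\ \ t+P\qquad\text{and}\qquad t,\ \ t-P',\ \ t-P'+P,\ \ t+P .$$
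Their middle steps preserve the letter. The other four steps join four different pairs at distance $P'$, so at most one of them changes the letter. Along one of the sequences the letter is therefore constant. This contradicts $u[t]\ne u[t+P]$. □

**Corollary 1.** *A string $z$ contains at most $16n^2$ occurrences of strings $\gamma(X)$ with $n|X|\ge|z|$.*

*Proof.* Cut $[0,|z|)$ into $4n$ equal intervals. By Lemma 3, such an occurrence is determined by the interval containing its offset and the interval containing $|X|$. □

Each pattern with a hidden variable in our lower bounds has one designated guard. We call a witness *deep* if the image of the pattern up to the end of this guard is a prefix of $u$, and *shallow* otherwise.

## 3 Learning Pattern Languages with Short CQs

We use the classical scheme of finding one target that takes many queries to separate from its neighbours [3, 7]. The difficulty is that a variable can absorb an arbitrary part of a query, so a single CQ may test many positions at once. We give the hidden variable so many later occurrences that such absorption never produces the least completion, unless the learner has guessed a guard.

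### 3.1 The Hard Patterns

Let $h,r\ge1$, and assume that $n_0=n-(h+1)(5r+7)-8$ is non-negative. For $1\le j\le h$, put $s_j=\lfloor n_{j-1}/2\rfloor$ and $n_j=n_{j-1}-s_j$. Let $t=n_h+5r+6$, and define
$$\beta_j=11110\cdot0^{s_j}\cdot0\cdot(00010)^r,\qquad \tau=y_1\beta_1\cdots y_h\beta_h\,\gamma(0)\,0^t .$$
The pattern $\tau$ has length $n$. The positions of the factors $0^{s_j}$ are called *slots*, and their number is $S=n_0-\lceil n_0/2^h\rceil$.

For $1\le i\le s_j$ and a guard $g$, the pattern $\pi[j,i,g]$ is obtained from $\tau$ by replacing

- the $i$-th slot of $\beta_j$, and all slots of $\beta_{j+1},\dots,\beta_h$, by $x$;
- the factor $(00010)^r$ of $\beta_j$ by $g$;
- the suffix $\gamma(0)0^t$ by $\gamma(x)x^t$.

Setting $x$ to $0$ gives back $\tau$. The number of occurrences of $x$ after the guard is at least
$$t+s_{j+1}+\dots+s_h=n_j+5r+6\ge|\beta_j|. \tag{1}$$

**Lemma 4.** *For every string $u$, there is at most one slot $(j,i)$ such that $u$ exposes some $\pi[j,i,g]$ with a shallow witness.*

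*Proof.* Let $\sigma$ be a shallow witness for $\pi=\pi[j,i,g]$. Let $X=\sigma(x)$, and let $R$ be the number of symbols of $\pi$ after the guard. Write $\varphi_l=y_1\beta_1\cdots y_{l-1}\beta_{l-1}$, with $L(\varphi_1)=\{\lambda\}$.

By Lemma 1, $\sigma(\varphi_jy_j)$ is a prefix of $u$. We obtain a completion of length $|\beta_j|+R$ by extending the value of $y_j$ to the end of $u$, and giving $x$ and all later variables the value $0$. Since $\sigma$ is shallow, (1) yields
$$R+|\beta_j|\,(|X|-1)<|C_\pi(u)|\le R+|\beta_j| .$$
So $X$ is a single letter, and $X\ne0$ by Lemma 1.

The string $u$ has a prefix in $L(\varphi_j)$. If $j<h$, it has none in $L(\varphi_{j+1})$, since otherwise $y_{j+1}$ could absorb the rest of $u$ and we would get $|C_\pi(u)|\le R$. Hence $j$ is the largest $l\le h$ for which $u$ has a prefix in $L(\varphi_l)$. This depends on $u$ only.

Finally, $u$ ends with a prefix of
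$$1111\,0^{i}\,X\,0^{s_j-i+1}\,g(X)$$
that includes the displayed letter $X$. The string $g(X)$ has no four consecutive non-zero letters. So the last occurrence of $1111$ in $u$ is followed by exactly $i$ zeros, and $u$ determines $i$ as well. □

**Lemma 5.** *Fix a slot $(j,i)$ and a string $u$ with $|u|\le N$, where $N\ge n$. The fraction of guards $g$ for which $u$ exposes $\pi[j,i,g]$ with a deep witness is at most $N^3\,2^{-r}$. If $h=1$, it is at most $3n^2(\log N)\,2^{-r}$.*

*Proof.* A deep witness with $\sigma(x)=X$ gives an occurrence of $g(X)$ in $u$, and $X\ne0$. There are at most $N$ choices for the offset and at most $N^2$ for the factor $X$. The first claim follows from Lemma 2.

Now let $h=1$. To a deep witness assign the pair $(\delta,\ell)$, where $\delta$ is the length of the correction and $\ell=|X|\le N$. We have $\delta<n$, because $y_1$ can absorb all of $u$.

The only variable after $y_1$ is $x$, and all guards have the same length and the same number of occurrences of $x$. Counting from the right end, we see that $(\delta,\ell)$ determines the offsets of the first $X$ and of $g(X)$, independently of $g$. Both lie inside $u$, so $(\delta,\ell)$ determines the strings $X$ and $g(X)$. By Lemma 2, it is enough to show that at most $3n^2\log N$ pairs arise.

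Fix $\delta$. If $\ell\ge n$, the correction lies within the last copy of $X$, so $\gamma(X)$ occurs in $u$ at offset $|u|+\delta-(t+5)\ell-4$. As $t+5\le n$, Lemma 3 excludes two values with $n\le\ell<\ell'\le(1+\frac1{2n})\ell$. Since $(1+\frac1{2n})^{2n}\ge2$, at most $1+2n\log N$ values $\ell\ge n$ arise. The total number of pairs is at most $n(n+2n\log N)\le3n^2\log N$. □

### 3.2 Query Complexity

**Theorem 1.** *For $2\le n\le N<\infty$ and $h\ge1$, the following hold with absolute implied constants.*

1) $Q_{h+1}(n,N)\ge(1-2^{-h})\,n-O(h\log N)$.
2) $Q_2(n,N)\ge n/2-5\log\log N-O(\log n)$.

*Proof.* For 1), take $r=\lceil4\log N\rceil$. For 2), take $h=1$ and $r=\lceil\log(3n^3\log N)\rceil$. If $n_0<0$, the claims are trivial. Otherwise $S$ is at least the claimed bound, and the fraction in Lemma 5 is at most $1/n$.

Suppose that a learner asks fewer than $S$ queries on the target $\tau$. By Lemma 4, there is a slot $(j,i)$ for which none of these queries has a shallow witness, whatever the guard. As there are fewer than $n$ queries, Lemma 5 provides a guard $g$ such that none of them exposes $\pi[j,i,g]$ with a deep witness either. The learner thus receives the same answers for $\tau$ and for $\pi[j,i,g]$. These patterns have different languages, so it fails on one of them. □

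**Corollary 2.** *Every polynomial time learner for pattern languages asks at least $n-O(\log^2n)$ CQs on some pattern of length $n$. Moreover, $Q(n,N)=(1+o(1))\,n$ whenever $n\le N\le2^{o(n)}$.*

*Proof.* A polynomial time learner has $N=n^{O(1)}$, and we take $h=\lceil\log n\rceil$. For the second claim, take $h=\lceil\log(n/\log N)\rceil$ and use Proposition 1. □

## 4 Learning Two-Variable Pattern Languages with Long CQs

The term $\log\log N$ in Theorem 1 may look like an artifact of the proof. We show that it is not.

Let the target $\pi$ have at most two variables, and let $y$ be the one that occurs first. After $O(\log n)$ probes the learner knows the pattern
$$\tau=c_0\,y\,c_1\,y\cdots y\,c_m\qquad(c_i\in\Sigma^*),$$
which is $\pi$ with the second variable $x$ replaced by $0$. We call the positions of $c_i$ the $i$-th *gap*. By Proposition 1, it remains to find the leftmost occurrence $p$ of $x$. We put $p=\infty$ if there is none. Note that $p$ is not in gap $0$.

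We begin with gap 1. Let $\alpha$ be the factor of $\pi$ that occupies it, so that $\alpha(0)=c_1$. We may assume that $c_1\ne\lambda$. After probing the first position of the gap, we may also assume that $\alpha$ begins with a constant $d$. Let $b=\bar d$.

**Lemma 6.** *For any string $U$, one CQ of length $O(n(|U|+1))$ decides whether $U$ has a suffix in $L(\alpha)$.*

*Proof.* If $m=1$, this holds if and only if $C_\pi(c_00U)=\lambda$. Let $m\ge2$, and put $M=n(|U|+1)$, $Y=db^M$ and $u=c_0YUY$. We claim that $U$ has a suffix in $L(\alpha)$ if and only if $|uC_\pi(u)|\le(m+1)M$.

Suppose that $U=U'\alpha(X)$, where we take $X=0$ if $\alpha$ is constant. Substituting $YU'$ for $y$ and $X$ for $x$ gives a string that has $u$ as a prefix. Its length is at most $mM+n(|U|+1)=(m+1)M$.

Conversely, let $\sigma(\pi)$ have the prefix $u$ and length at most $(m+1)M$. The first $\sigma(y)$ is followed by $d$, so $\sigma(y)$ begins with all of $Y$. The other $m-1$ copies are each longer than $M$, and hence $M<|\sigma(y\alpha)|\le2M$. We also have $M<|YU|\le2M$.

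So $Y$ occurs in $\sigma(\pi)$ at the offsets $|c_0|+|\sigma(y\alpha)|$ and $|c_0|+|YU|$, which differ by less than $M$. Two different occurrences of $Y$ cannot overlap. Therefore $\sigma(y\alpha)=YU$, and $\sigma(\alpha)$ is a suffix of $U$. □

**Lemma 7.** *With $O(\log n)$ CQs of length $2^{O(2^n\log n)}$, one can find the leftmost $x$ in $\alpha$ or establish that there is none.*

*Proof.* Write $c=c_1$. A *candidate* is a pattern $\alpha'$ whose only variable is $x$, which begins with $d$ and satisfies $\alpha'(0)=c$. There are fewer than $2^n$ candidates. We perform two binary searches, using Lemma 6 for each test.

*The last occurrence.* We test whether $\alpha$ has an $x$ at a position $\ge q$ as follows. Start with $U=\overline{c[q]}\,c[q+1..|c|]$, and go through the candidates $\alpha'$ whose last $x$ is at a position $e'\ge q$. For each of them, write the current string as $U=X\,c[e'+1..|c|]$ with $X\neq\lambda$, and replace it by $\alpha'(X)$.

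Each new string ends with the previous one. So the final $U$ has a suffix in $L(\alpha')$ for all these candidates. If $\alpha$ has no $x$ at a position $\ge q$, then all strings of $L(\alpha)$ end with $c[q..|c|]$, and $U$ does not. The test is therefore correct. Binary search either shows that $\alpha$ is constant or finds the position $e$ of its last $x$.

*The first occurrence.* By appending $c[e+1..|c|]$, we can now test whether a string has a suffix in $L(\alpha[1..e])$. Let $\mathcal B$ consist of the prefixes of length $e$ of the candidates whose last $x$ is at $e$. The *type* of $\beta\in\mathcal B$ is the pair $(k,f)$, where $k$ is the number of occurrences of $x$ and $f$ is the position of the first one. We order the at most $n^2$ types lexicographically.

It suffices to construct, for each type $T$, a string that has a suffix in $L(\beta)$ exactly for those $\beta\in\mathcal B$ of type at most $T$. Start with $V=d$, which has no suffix in any $L(\beta)$ because $e\ge2$. For each $\beta$ of type at most $T$ in turn, replace $V$ by
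$$V'=\beta(X),\qquad\text{where } X=b^MV,\quad M=n(J+|V|),\quad J=|V|+n .$$
The string $V'$ begins with $d$ and ends with $V$, so the final string has all the required suffixes. To exclude the others, we prove the following claim: if $\beta'\in\mathcal B$ and $\beta'(X')$ is a suffix of $V'$ longer than $V$, then the type $(k',f')$ of $\beta'$ is at most the type $(k,f)$ of $\beta$.

Call an occurrence of $b^Jd$ a *marker*. The string $V$ begins with $d$, and the constant factors of $\beta$ are shorter than $n$. So $V'$ has exactly $k$ markers, one in each copy of $X$, ending at the first letter of its $V$.

Since $\beta'(X')$ begins with $d$, it is longer than $b^MV$. Hence $|X'|>M/n=J+|V|$. As $X'$ is a suffix of $V'$, it ends with $b^JV$. Each of the $k'$ copies of $X'$ thus contains a marker, and $k'\le k$.

If $k'=k$, these copies use all the markers, so the first copies of $X$ and $X'$ end at the same position. Comparing the lengths of what follows them gives
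$$e-f+(k-1)(|X|-1)=e-f'+(k-1)(|X'|-1).$$
Moreover, $|\beta'(X')|\le|\beta(X)|$ implies $|X'|\le|X|$. Hence $f'\le f$, which proves the claim. Binary search now finds the type of $\alpha[1..e]$, and with it the leftmost $x$.

In both constructions, each of the fewer than $2^n$ steps multiplies the length by at most $4n^3$. This gives the bound on the query length. □

For the remaining gaps, short queries are enough. Put $M=5n^2$ and $Y=10^M$. For a position $q$ in a gap $t\ge2$, let
$$u_q=\tau[1..q-1](Y)\cdot\overline{\tau[q]}\cdot1^{3n}.$$
We call $q$ *positive* if $C_\pi(u_q)\ne C_\tau(u_q)$. The learner knows $\tau$, so it can check this with one CQ.

**Lemma 8.** *Let $q$ be a position in a gap $t\ge2$.*

1) *If $p>q$, then $q$ is not positive.*
2) *If $p\le q$, and $p$ lies in a gap $s$ with $n(t-s)\le t(t-1)$, then $q$ is positive.*

*Proof.* 1) Suppose that $q$ is positive. Then $x$ occurs in $\pi$, and Lemma 1 gives a string $Z$ such that $\tau[1..q](Z)$ is a prefix of $u_q$. Comparing lengths, we get $|Z|\le|Y|+3n/2$.

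The string $Z$ begins with $1$, so its second copy starts after the first $Y$. Hence $|Z|+|c_1|\ge|Y|$, and $Z$ begins with $10^{M-n}$. The second copies of $Z$ and of $Y$ both begin with this string, and their offsets differ by at most $3n/2<M-n$. So the offsets are equal, and $Z=Y$. But $u_q$ continues $\tau[1..q-1](Y)$ with a letter other than $\tau[q]$, a contradiction.

2) We first show that $|Z|\ge tM$ whenever $u_q$ is a prefix of $\tau(Z)$. Otherwise $Z$ is a prefix of $Yc_1Y\cdots c_{t-1}Y$, and $|Z|\ge2$ because $|u_q|>n$. Then $Z$ begins with $10$, and its runs of ones have length at most $n$. So the runs of ones in $\tau(Z)$ have length at most $2n$, whereas $u_q$ contains $1^{3n}$. This proves that $|u_qC_\tau(u_q)|\ge mtM$.

Now write $u_q=\tau[1..p-1](Y)\cdot X$, so that $1\le|X|\le(t-s)M+4n$. Let $\kappa<n$ be the number of occurrences of $x$ in $\pi$. The assumption gives $\kappa(t-s)<t(t-1)\le m(t-1)$. Substituting $Y$ for $y$ and $X$ for $x$, we obtain
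$$|u_qC_\pi(u_q)|\le n+mM+\kappa\big((t-s)M+4n\big)\le(mt-1)M+4n^2<mtM .$$
So the two answers differ. □

### 4.1 The Algorithm

We split the gap numbers $2,\dots,m$ into consecutive intervals, called *groups*. The group that starts at $s$ ends at $\min\{m,\ s+\lfloor s(s-1)/n\rfloor\}$. The positions of a group are the positions of its gaps.

**Algorithm 1** Learning patterns with at most two variables

```
 1: w := C(λ), n := |w|
 2: search for the first variable position by binary search with probes
 3: if there is none, output w and halt
 4: probe it, obtaining τ = c_0 y c_1 ... y c_m
 5: if c_1 ≠ λ then
 6:    probe the first position of gap 1; if it is a constant, apply Lemma 7
 7:    if x was found, let p be its leftmost position and go to line 13
 8: for each group that has a position, from left to right, do
 9:    if the last position of the group is positive then
10:       find the first positive position p of the group by binary search
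11:       go to line 13
12: output τ and halt
13: probe p, write x into τ at the positions found, and output the result
```

### 4.2 Correctness and Termination

If the leftmost $x$ is in gap 1, lines 5–7 find it. If $x$ does not occur, no position is positive, and the output $\tau$ is correct.

Otherwise the leftmost occurrence $p$ belongs to some group. By Lemma 8, no position of an earlier group is positive. Any two gaps $s\le t$ of one group satisfy $n(t-s)\le t(t-1)$. So, again by Lemma 8, a position $q$ in the group of $p$ is positive if and only if $q\ge p$. Line 10 therefore finds $p$, and line 13 outputs the target by Proposition 1. All loops are finite and all constructions are effective.

### 4.3 Query Length and Query Complexity

The algorithm asks $O(\log n)$ CQs, plus at most one for each group. At most $2\sqrt n$ groups start below $2\sqrt n$. For $j\ge1$, a group that starts at some $s\in[2^j\sqrt n,\,2^{j+1}\sqrt n)$ and is not the last one contains more than $s(s-1)/n\ge4^j/2$ gaps. So at most $1+2^{1-j}\sqrt n$ groups start in this range. Summing over $j\le\log n$ gives $O(\sqrt n)$ groups.

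All queries have polynomial length, except for the $O(\log n)$ queries of Lemma 7. We have proved the following.

**Theorem 2.** *Patterns of length $n$ with at most two variables are learnable with $O(\sqrt n)$ CQs, each of length $2^{O(2^n\log n)}$.*

## 5 Long CQs versus Short CQs

We now show that still longer queries bring no further gain for two variables.

**Theorem 3.** $Q_2(n,\infty)=\Omega(\sqrt n)$.

*Proof.* Let $m=\lfloor\sqrt n/22\rfloor$ and $r=\lceil6\log n\rceil$, with $n$ so large that $5r+9\le m$. Put
$$\tau=(\gamma(y)\,0)^{2m}\ \gamma(0)\,(00010)^r\,0^K,$$
where $K=n-20m-9-5r>420m^2$. For $m<i\le2m$, *slot* $i$ is the letter $0$ that follows the $i$-th factor $\gamma(y)$. The pattern $\pi[i,g]$ is obtained by replacing slot $i$ by $x$, and the suffix $\gamma(0)(00010)^r0^K$ by $\gamma(x)\,g\,x^K$.

Fix a query $u$. For a witness $\sigma$ we write $X=\sigma(x)$, $Y=\sigma(y)$ and $\mu=\max\{|X|,|Y|\}$.

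*Shallow witnesses exist for at most seven slots.* For a shallow witness, $|u|\le21m\mu$. The string $\sigma(\pi[i,g])$ is no longer than the one obtained by substituting $u$ for $y$ and $0$ for $x$. As $y$ occurs $10m$ times,
$$K(|X|-1)\le10m|u|\le210m^2\mu .$$
Hence $|X|-1<\mu/2$. This rules out $|X|>|Y|$, so $\mu=|Y|$ and $|X|-1<|Y|/2$.

By Lemma 1, $u$ begins with $(\gamma(Y)0)^m$. Therefore $5m|Y|\le|u|\le21m|Y|$. By Lemma 3, applied at offset $0$, the lengths of different possible values of $Y$ differ by a factor greater than $5/4$. Since $(5/4)^7>21/5$, there are at most seven such values.

Suppose that two slots $i<i'$ have shallow witnesses $\sigma$ and $\sigma'$ with the same $Y$. Lemma 1, applied to $\sigma'$, shows that $u$ begins with $(\gamma(Y)0)^i\gamma(Y)$. So $\gamma(Y)$ occurs in $\sigma(\pi[i,g])$ at offset $a=i(5|Y|+5)$. By the definition of $\pi[i,g]$, it also occurs at offset $a+|X|-1$. Lemma 3 gives $|X|=1$. But then $X=u[a]=0$, contrary to Lemma 1.

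*Deep witnesses exist for few guards.* Fix a slot. A deep witness gives an occurrence of $\gamma(X)g(X)$ in $u$, and the occurrence of $\gamma(X)$ determines the strings $X$ and $g(X)$. We count the possible occurrences, using $|u|\le n\mu$.

If $\mu=|X|$, there are at most $16n^2$ by Corollary 1. If $\mu=|Y|$, the same corollary leaves at most $16n^2$ values of $Y$. For each of them, delete the first $2m(5|Y|+5)$ letters of $u$. The remaining string contains the occurrence of $\gamma(X)$ and has length at most $n|X|$, so there are at most $16n^2$ possibilities for each $Y$.

Altogether there are at most $272n^4$ occurrences, however long $u$ is. By Lemma 2, the fraction of guards with a deep witness is at most $272n^4\,2^{-r}$. This is less than $1/n$ for large $n$.

If a learner asks fewer than $m/7$ queries on $\tau$, we can thus choose a slot, and then a guard, for which no query has a witness. As in Theorem 1, the learner fails on $\tau$ or on $\pi[i,g]$. □

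Together with Proposition 1, Theorems 1–3 show that the change in complexity takes place at doubly exponential query length.

**Corollary 3.** *We have $Q_2(n,N)=\Theta(n)$ for $n\le N\le2^{2^{n/20}}$, and $Q_2(n,N)=\Theta(\sqrt n)$ for $N\ge2^{2^{2n}}$.*

When the number of variables is not bounded, long queries cannot save nearly as much.

**Proposition 2.** $Q(n,\infty)=\Omega(n\log\log n/\log n)$.

*Proof.* Let $l=|\Sigma|$, $D=\lceil\sqrt{\log n}\,\rceil$ and $k=\lfloor(n-1)/(4D)\rfloor$. For a permutation $f$ of $\{1,\dots,D\}$, let
$$G_f=*\,x_1*x_2\cdots*x_D*x_{f(1)}\cdots*x_{f(D)},$$
where each $*$ is a new variable. Consider the patterns $\pi=G_{f_1}\cdots G_{f_k}*\cdots*$ of length $n$, in which different factors have disjoint variables. By Proposition 1, they define $(D!)^k$ different languages. Every string of length $4Dl$ has a prefix in $L(G_f)$, because some letter occupies $2D$ of its even positions.

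Given a query $u$, let $j\ge0$ be maximal such that $u$ has a prefix in $L(G_{f_1}\cdots G_{f_j})$. Write $u=u'u''$, where $u'$ is the shortest such prefix. Then $|u'|\le ln$. Let $\pi'$ be the part of $\pi$ after the first $j$ factors.

Since $\pi'$ begins with $*$, we have $|C_{\pi'}(u'')|\le|\pi'|$. A substitution that does not finish the first $j$ factors inside $u$ needs a longer completion. One that does can be assumed to finish them with $u'$, as the next $*$ absorbs the difference. So $C_\pi(u)=C_{\pi'}(u'')$. If $j<k$, the maximality of $j$ shows that this string is $C_{G_{f_{j+1}}}(u'')$ followed by $|\pi'|-4D$ zeros.

The answer to $u$ is thus determined by $j$, $|u'|$ and, if $j<k$, by $f_{j+1}$. It takes at most $n(ln+1)D!$ values on our family. Hence the number of queries is at least
$$\frac{k\log D!}{\log\big(n(ln+1)D!\big)}=\Omega\Big(\frac{n\log\log n}{\log n}\Big).\qquad\square$$

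## 6 Concluding Remarks

Table 1 collects the results, which hold over every fixed alphabet with at least two letters.

| Query length $N\ge n$ | At most two variables | All patterns |
|---|---|---|
| polynomial | $\Theta(n)$ | between $n-O(\log^2n)$ and $n+1$ |
| $2^{o(n)}$ | $\Theta(n)$ | $(1+o(1))\,n$ |
| at most $2^{2^{n/20}}$ | $\Theta(n)$ | $\Theta(n)$ |
| at least $2^{2^{2n}}$, or unbounded | $\Theta(\sqrt n)$ | between $\Omega(n\log\log n/\log n)$ and $n+1$ |

**Table 1.** Number of CQs needed for patterns of length $n$

For an efficient learner, asking one question per position is essentially the best strategy. For unrestricted learners, two questions remain open. We do not know whether $o(n)$ CQs suffice for all patterns. We also do not know whether the bound $O(\sqrt n)$ extends to every fixed number of variables.
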